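\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\Enn}{\mathcal{E}_{\rm NN}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{On the Nearest Neighbors of Multi-modal Contrastive Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-modal contrastive learning (MMCL) comes with guarantees for linear probing, but its representations are often used through nearest neighbors, for instance to retrieve images or to mine positive pairs. It has been unclear whether the conditions behind these guarantees also make neighbors reliable. Let $\delta=\alpha/(1-\sigma_{k+1}^2)$ be the known linear probing bound for $k$-dimensional representations. In this paper, we determine, up to absolute constants and for all $k$, $B$ and $\delta$, the minimax probability that a neighbor chosen without labels from a batch of $B$ images has the wrong label. For polynomial batch sizes it is $\Theta(\min\{1,\delta\log k+k/B\})$, and the logarithm disappears only when the batch is exponential in a power of $k$. The standard optimal representations are far from this rate: their nearest neighbors can stay near chance until $B=e^{\Omega(k)}$. We show that another minimizer of the same pretraining loss, selected by a convex and label-free criterion, attains the rate when neighbors are assigned in a balanced way. The proof rests on a new inequality that bounds the quantization error of any embedding of a graph by its Dirichlet energy and a single eigenvalue. As an application, we prove a guarantee for a CLIP-guided resampling method in self-supervised learning.
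\end{abstract}

\section{Introduction}
Representations learned by multi-modal contrastive learning (MMCL), such as CLIP \citep{clip}, are widely treated as a measure of semantic similarity. One looks up the neighbors of an image in order to retrieve related images, to copy their labels, or to form positive pairs for training another model. Each of these uses presumes that neighbors share a label, although they were chosen without knowing the task.

The theory of MMCL addresses a different use. Building on \citet{haochen}, \citet{zhang} bound the linear probing error of optimal $k$-dimensional representations by $O(\alpha/(1-\sigma_{k+1}^2))$. Here $\alpha$ is the probability that an image and its caption have different labels, and $\sigma_{k+1}$ is a singular value of the normalized co-occurrence matrix. They argue that language supplies more consistent and more diverse positive pairs than data augmentation. In their most successful experiment, AddNewPositive, each image is paired with its nearest CLIP neighbor in the mini-batch, which improves SimCLR by $6.2$ points on ImageNet.

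Their bound does not explain this experiment. A linear probe uses labels to find the relevant directions and ignores the others. A nearest neighbor depends on all $k$ directions, and a batch may need $e^{\Omega(k)}$ images before it contains a close point. Moreover, the MMCL loss determines the image encoder only up to an invertible linear map, so it does not even specify which images are close.

In this paper, we show that the same two quantities $\alpha$ and $\sigma_{k+1}$ do control neighbors, and we find the exact price. We make no assumption on cluster structure, class balance or intrinsic dimension. Our contributions are the following.
\begin{itemize}
\item We prove a quantization inequality for arbitrary graphs. Any embedding can be approximated by $O(k)$ centers with mean squared error $O(\log k)$ times its Dirichlet energy over the $(k+1)$-th Laplacian eigenvalue. More centers reduce the logarithm (Theorem~\ref{thm:quant}).
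\item We use the linear freedom of MMCL to select, without labels, a minimizer whose balanced neighbors have error $O(\alpha\log k/(1-\sigma_{k+1}^2)+k/B)$ on every task (Theorem~\ref{thm:cal}). The standard minimizers can require exponential batches (Theorem~\ref{thm:fail}).
\item We determine the minimax error over all label-free selection rules, for every batch size (Theorem~\ref{thm:minimax}).
\item We attain the same rate by a semidefinite program on a single batch (Theorem~\ref{thm:sdp}), and bound the error of a self-supervised student trained on resampled pairs (Theorem~\ref{thm:student}).
\end{itemize}

\section{Related Work}
\textbf{Neighbors in Representation Learning.} Neighbors serve as positive pairs in NNCLR \citep{nnclr} and in CLIP-guided resampling \citep{zhang}. The ingredients of our method are familiar in practice. They include convex learning of a Mahalanobis metric \citep{xing}, regularizers that spread out nearest neighbors \citep{koleo}, balanced assignment \citep{swav}, and corrections for hubs, which are points that are neighbors of too many others \citep{csls}. Our contribution is a combination with an optimal guarantee.

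\textbf{Theory of Contrastive Learning.} \citet{haochen} and \citet{zhang} analyze linear probes, and \citet{oko} analyze zero-shot classification in terms of the excess contrastive risk. Recent work turns to retrieval. \citet{whiteley} relates the InfoNCE risk to the discrepancy between a learned softmax search and an ideal one, and \citet{liwei} relate contrastive risk to the ranking of positives above negatives. These retrieval results measure how well the positive-pair distribution is reproduced, which a $k$-dimensional encoder may do poorly even when its linear probe is perfect. We bound the label error of the retrieved image directly. Classical rates for nearest neighbors \citep{cover,chaudhuri} take the metric as given and depend on the mass of its small balls.

\textbf{Spectral Graph Theory.} Bounds on the $k$-means cost of the spectral embedding are known for well-clustered graphs \citep{peng,macgregor}. For graphs made of $k$ expanders of comparable size, \citet{gluch} classify vertices from inner products in that embedding. Theorem~\ref{thm:quant} applies to every graph and every embedding. Its factor $\log k$ has the same Gaussian origin as the logarithms in spectral profile rounding \citep{rst} and in higher-order Cheeger inequalities \citep{lrtv,lot,li}. To our knowledge, the inequality and its trade-off with the number of centers are new. The proof uses the facility location radii of \citet{mettu}, a truncation over scales in the manner of Maz'ya, and the tensor power method for nearly orthogonal vectors \citep{alon}.

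\section{Nearest-Neighbor Theory of Multi-modal Contrastive Learning}
\subsection{Mathematical Formulation}
We work in the setting of \citet{zhang}. Image-text pairs $(x_v,x_l)$ follow a distribution $\gP_M$ on a finite set $\gX_V\times\gX_L$, with positive marginals $\gP_V,\gP_L$. Let $1=\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the matrix with entries $\gP_M(x_v,x_l)/\sqrt{\gP_V(x_v)\gP_L(x_l)}$, padded with zeros. A \emph{task} $y$ assigns a label from a finite set to every image and every text. We fix $k\ge2$, assume $\sigma_{k+1}<1$, and write
\[
\gamma=1-\sigma_{k+1}^2,\qquad \alpha(y)=\Pr[y(x_v)\ne y(x_l)],\qquad \delta(y)=\alpha(y)/\gamma,\qquad \ell=\log(4k).
\]
Logarithms are natural, and $\lesssim$ and $\asymp$ hide absolute constants. For a function $g$ from $\gX_V$ to a Hilbert space with norm $|\cdot|$, put $\|g\|^2=\E_{\gP_V}|g(x)|^2$.

\textbf{The text-induced graph.} Let $\gP_T$ be the law of two images drawn independently given the same random text. Its Dirichlet energy is
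\[
\gD(g)=\tfrac12\E_{\gP_T}|g(x)-g(x')|^2=\E\big|g(x_v)-\E[g(x_v)\mid x_l]\big|^2 .
\]
The singular value decomposition (SVD) gives an orthonormal basis $(\phi_i)$ of $L^2(\gP_V)$ with $\E[\phi_i(x_v)\mid x_l]=\sigma_i\psi_i(x_l)$, where the $\psi_i$ with $\sigma_i>0$ are orthonormal. Hence $\gD(\sum_ic_i\phi_i)=\sum_i(1-\sigma_i^2)|c_i|^2$. Let $\Pi$ keep the terms with $i\le k$ and $\sigma_i>0$. Then $\Pi g$ takes its values in a subspace of dimension at most $k$, and
\begin{equation}\label{eq:poincare}
\|g-\Pi g\|^2\le\gD(g)/\gamma,\qquad \gD(\Pi g)\le\gD(g).
\end{equation}
If $Y$ is the one-hot encoding of $y$, a union bound gives
\begin{equation}\label{eq:label}
\gD(Y)=\Pr_{\gP_T}[y(x)\ne y(x')]\le2\alpha(y).
\end{equation}

\textbf{Optimal encoders.} We call encoders $f_V,f_L$ with values in $\R^k$ \emph{optimal} if they minimize
\[
\gL_{\rm SCL}(f_V,f_L)=-2\,\E_{\gP_M}f_V(x_v)^\top f_L(x_l)+\E_{\gP_V\times\gP_L}\big(f_V(x_v)^\top f_L(x_l)\big)^2 .
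\]
By Theorem 3.1 of \citet{zhang} and the Eckart--Young theorem, this holds exactly when $f_V^\top f_L=\sum_{i\le k}\sigma_i\phi_i\psi_i$ for some choice of the SVD, which we then use to define $\Pi$. For $i\le k$ with $\sigma_i>0$, it follows that $\phi_i$ is linear in $f_V$ and $\psi_i$ is linear in $f_L$. In particular, $\Pi Y$ is a linear probe. It can err only where $|Y-\Pi Y|^2\ge1/2$, so its error is at most $4\delta(y)$.

For any invertible $A$, the pair $(Af_V,A^{-\top}f_L)$ has the same scores as $(f_V,f_L)$. We always take the coordinates of $f_V$ to be linearly independent and denote their number by $d$. This can be arranged without changing the scores, with $d\le k$ for optimal encoders.

\textbf{Neighbor error.} A batch consists of $B\ge2$ independent images $x_1,\dots,x_B\sim\gP_V$. A \emph{selection rule} maps the batch to a row-stochastic matrix $Q\in\R^{B\times B}$. It may depend on $\gP_M$, but not on the task. We draw an anchor $i$ uniformly from $[B]$ and a partner $j$ with probability $Q_{ij}$. The outcome $j=i$ means that no partner is offered, and we count it as a mistake:
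\[
\Enn(Q,y)=\Pr[\,j=i\ \text{ or }\ y(x_i)\ne y(x_j)\,].
\]
This bounds the labeling error of the resampled pairs. It also bounds the error of the probe that inserts a test image at a random position among $B-1$ labeled images and copies the label of its partner.

\subsection{A Quantization View of the Text-induced Graph}
A batch contains good neighbors when the features concentrate near a moderate number of centers. Our key inequality shows that small energy forces such concentration. For $t\ge1$, define
\begin{equation}\label{eq:N}
N_t=\begin{cases}4k,&t\ge\ell,\\ (8k)^{(4k)^{1/t}},&1\le t<\ell.\end{cases}
\end{equation}

\begin{theorem}[Quantization]\label{thm:quant}
There is an absolute constant $C_0$ such that, for every map $a$ from $\gX_V$ to a Euclidean space, every $t\ge1$ and every $p>0$, some finite nonempty set of centers $Z$ satisfies
\[
p|Z|+\E_{\gP_V}\min_{z\in Z}|a(x)-z|^2\le C_0\Big(pN_t+\frac{t\,\gD(a)}{\gamma}\Big).
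\]
\end{theorem}

Taking $t=\ell$ and balancing the two terms on the right gives $O(k)$ centers with error $O(\gD(a)\log k/\gamma)$. Neither the dimension of $a$ nor the number of images appears. The proof uses the spectrum only through Eq.~\ref{eq:poincare}, so it holds for every finite weighted graph, with $\gamma$ the $(k+1)$-th smallest eigenvalue of the normalized Laplacian. By duality, one random codebook serves all functions at once.

\begin{corollary}\label{cor:code}
For every $t\ge1$ there is a random partition $\gC$ of $\gX_V$ into at most $2C_0N_t$ cells such that
\[
\E_{\gC}\big\|g-\E[g\mid\gC]\big\|^2\le2C_0t\,\gD(g)/\gamma\qquad\text{for all }g,
\]
where $\E[g\mid\gC]$ replaces $g$ by its mean on each cell.
\end{corollary}

The majority label of each cell has error at most $\|Y-\E[Y\mid\gC]\|^2$. Thus a task-independent code of $\log_2k+O(1)$ bits per image solves each task with expected error $O(\delta(y)\log k)$.

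\subsection{Characterizing Representations with Reliable Neighbors}
We now choose the matrix $A$ that the pretraining loss leaves free.

\textbf{Balanced neighbors.} Given an image encoder $f$ and a batch, put $c_{ij}=|f(x_i)-f(x_j)|^2$ for $i\ne j$ and $c_{ii}=1$. Let $Q_f$ be the minimizer of
\begin{equation}\label{eq:match}
\frac1B\sum_{i,j}\Big(c_{ij}Q_{ij}+\frac{Q_{ij}^2}{B}\Big)\qquad\text{over doubly stochastic }Q,
\end{equation}
and let $m(f)$ be the expected minimum. The quadratic term breaks ties: it makes $Q_f$ unique, and therefore symmetric. By the optimality conditions, there are prices $b_j$ such that every partner of $i$ minimizes $c_{ij}+b_j$ up to $2/B$. So $Q_f$ is a nearest-neighbor rule with a penalty on hubs.

\textbf{Calibration.} We measure alignment by $\gA(g)=\min_W\E|g(x_v)-Wf_L(x_l)|^2$, which depends only on second moments of image-text pairs. Note that $\gA(g)\ge\gD(g)$. Among the encoders $f=Af_V$ with $A$ invertible, we minimize
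\begin{equation}\label{eq:cal}
\gL_{\rm cal}(f)=\kappa\,\gA(f)-m(f)+\frac1B\big(\Tr\Sigma_f-\log\det\Sigma_f\big),\qquad\Sigma_f=\E ff^\top .
\end{equation}
This objective pushes matched neighbors apart while keeping images aligned with their captions. It uses no labels.

\begin{theorem}[Calibration]\label{thm:cal}
Let $f_V,f_L$ be any encoders, $t\ge1$ and $\kappa=4C_0t/\gamma$. The objective in Eq.~\ref{eq:cal} is strictly convex in $A^\top A$ and has a minimizer $f$. For every task $y$ and every linear probe $g=Wf_V$,
\begin{equation}\label{eq:general}
\Enn(Q_f,y)\le5\|Y-g\|^2+\tfrac32\kappa\,\gA(g)+\frac{4C_0N_t+d+4}{B}.
\end{equation}
If the encoders are optimal, then every task satisfies $\Enn(Q_f,y)\lesssim t\,\delta(y)+N_t/B$. For $t=\ell$, this reads
\begin{equation}\label{eq:main}
\Enn(Q_f,y)\lesssim\frac{\alpha(y)\log k}{1-\sigma_{k+1}^2}+\frac kB .
\end{equation}
\end{theorem}

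\begin{proof}
After a linear change of coordinates, assume $\E f_Vf_V^\top=I$. Let $\Lambda$ be the second moment matrix of the residual in the least squares regression of $f_V(x_v)$ on $f_L(x_l)$, so that $\gA(Wf_V)=\Tr(W\Lambda W^\top)$. With $M=A^\top A$, the objective becomes
\[
\kappa\Tr(M\Lambda)-m+(\Tr M-\log\det M)/B .
\]
The expression in Eq.~\ref{eq:match} is affine in $M$ and has a unique minimizer $Q_f$. Hence $m$ is concave in $M$, and by Danskin's theorem it is differentiable, with gradient
\[
G=\E\,\Delta_{ij}\Delta_{ij}^\top,\qquad\Delta_{ij}=f_V(x_i)-f_V(x_j),
\]
where $(i,j)$ is drawn using $Q_f$. Since $0\le m\le2$, the strictly convex objective tends to infinity as $M$ becomes singular or unbounded. It therefore has a minimizer $M\succ0$, at which
\begin{equation}\label{eq:stat}
G=\kappa\Lambda+(I-M^{-1})/B .
\end{equation}

\emph{Few anchors lack a partner.} Multiplying Eq.~\ref{eq:stat} by $M$ and taking the trace gives $\Tr(MG)\ge\kappa\gA(f)-d/B$. By Eq.~\ref{eq:match}, $m(f)\ge\Tr(MG)+\Pr[j=i]$. Thus
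\[
\Pr[j=i]\le m(f)-\kappa\gA(f)+d/B .
\]
To bound $m(f)$, apply Theorem~\ref{thm:quant} to $f$ with $p=1/B$, and group the batch by nearest center. In a group of size $n\ge2$, set $Q_{ij}=1/(n-1)$ for $i\ne j$. For a singleton, set $Q_{ii}=1$. This matrix is doubly stochastic and has trace at most $|Z|$. For distinct $i,j$ in the group of $z$, we have $c_{ij}\le2|f(x_i)-z|^2+2|f(x_j)-z|^2$. Using $\gD\le\gA$, we obtain
\[
m(f)\le4\,\E\min_{z\in Z}|f(x)-z|^2+\frac{|Z|+1}{B}\le\kappa\gA(f)+\frac{4C_0N_t+1}{B}.
\]
Hence $\Pr[j=i]\le(4C_0N_t+d+1)/B$.

\emph{Partners rarely disagree.} By Eq.~\ref{eq:stat}, $\E|g(x_i)-g(x_j)|^2\le\kappa\gA(g)+\|g\|^2/B$. Because $Q_f$ is doubly stochastic, both $x_i$ and $x_j$ have law $\gP_V$. Therefore
\begin{equation}\label{eq:transfer}
\Pr[y(x_i)\ne y(x_j)]=\tfrac12\E|Y(x_i)-Y(x_j)|^2\le3\|Y-g\|^2+\tfrac32\E|g(x_i)-g(x_j)|^2 .
\end{equation}
Together with $\|g\|^2\le2+2\|Y-g\|^2$ and $B\ge2$, this proves Eq.~\ref{eq:general}.

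For optimal encoders, take $g=\Pi Y$. Then $\E[g(x_v)\mid x_l]$ is linear in $f_L$, so $\gA(g)=\gD(g)$. Eqs.~\ref{eq:poincare} and \ref{eq:label} give $\gA(g)\le2\alpha(y)$ and $\|Y-g\|^2\le2\delta(y)$. Since $d\le k\le N_t$, the remaining claims follow.
\end{proof}

\subsection{Discussion}
Theorem~\ref{thm:cal} differs from the linear probing bound of \citet{zhang} in two respects.
\begin{itemize}
\item[1)] Task independence. A linear probe is fitted anew for each task. Here one metric and one assignment serve all tasks, with any number of classes. The calibrated encoders have the original image-text scores.
\item[2)] Pretraining objective. Eq.~\ref{eq:general} holds for any encoders, including those trained on finite data with the softmax loss of CLIP. If $e_V,e_L$ are the mean squared errors of the best linear probes on the two sides, the best image probe satisfies $\gA(g)\le3(e_V+2\alpha(y)+e_L)$. Hence $\Enn(Q_f,y)\lesssim(\alpha(y)+e_V+e_L)\log k/\gamma+(k+d)/B$.
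\end{itemize}
Our proof gives $C_0=2^{20}$, which we have not tried to optimize. The results concern rates and are not numerical predictions for existing models.

\section{Formal Comparison between Nearest Neighbors and Linear Probing}
Compared with linear probing, Eq.~\ref{eq:main} requires a change of metric and loses a factor $\log k$. We show that the usual metrics can fail, and that no rule avoids this loss.

\subsection{Standard Representations Can Need Exponential Batches}
The natural optimal image encoders are $f^\beta=(\sigma_i^\beta\phi_i)_{i\le k}$ with $0\le\beta\le1$. The choice $\beta=0$ whitens the features, and $\beta=1/2$ treats the two modalities equally. The choice $\beta=1$ minimizes the uni-modal spectral loss on $\gP_T$.

\begin{theorem}\label{thm:fail}
For every $k\ge3$ and $0<\eta\le1/2$, there are a distribution $\gP_M$ and a binary task with $\delta(y)\le\eta$ such that the following holds for all $\beta\in[0,1]$ and $B\ge2$. The encoder $f^\beta$ has zero linear probing error, while its Euclidean or cosine nearest neighbor has the wrong label with probability at least
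\[
\frac12-5\sqrt{\frac{\log B}{k}}-\frac2k .
\]
\end{theorem}

Take $\eta=1/k$ with $k$ large. The standard rule then needs $B=e^{\Omega(k)}$ to reach error $1/4$, whereas $B=O(k)$ suffices for the rule of Theorem~\ref{thm:cal}.

\subsection{The Minimax Error of Neighbor Selection}
For $\delta\ge0$, define
\[
\gR(k,B,\delta)=\sup_{\gP_M}\ \inf_{Q}\ \sup_{y:\,\delta(y)\le\delta}\Enn(Q,y).
\]
The infimum ranges over all selection rules. They may use the raw images and all of $\gP_M$, with no limit on dimension or computation.

\begin{theorem}[Minimax rate]\label{thm:minimax}
For all $k\ge2$, $B\ge2$ and $\delta\ge0$,
\[
\gR(k,B,\delta)\asymp\min\Big\{1,\ \tau\delta+\frac kB\Big\},\qquad\text{where}\quad\tau=1+\frac{\ell}{\log\big(2+\log(1+\delta B)/\ell\big)} .
\]
The upper bound is attained by the rule of Theorem~\ref{thm:cal}, applied to any optimal encoders with a suitable $t=t(k,B,\delta)$. The lower bound holds already for binary tasks.
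\end{theorem}

\begin{table}[h]
\centering
\caption{The factor $\tau$ that neighbor selection loses relative to the linear probing bound.}
\label{tab:tau}
\begin{tabular}{lccc}
\toprule
$\delta B$ & at most $k^{O(1)}$ & $\exp((\log k)^c)$, fixed $c>1$ & at least $\exp(k^{\Omega(1)})$\\
\midrule
$\tau$ & $\Theta(\log k)$ & $\Theta(\log k/\log\log k)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:tau} lists the main regimes. The term $k/B$ comes from rare concepts that occur only once in the batch. The factor $\tau$ comes from independent attributes. If there are many more of them than $\log B$, then every candidate typically differs from the anchor in a constant fraction of them, and the rule does not know which one the task will ask about.

\section{Guarantees for CLIP-Guided Resampling}
We return to the use of a multi-modal teacher for generating positive pairs.

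\subsection{Methods}
Calibration involves an expectation over batches. This step can be avoided by solving a convex problem on the current batch. As above, let $\Lambda$ be the $d\times d$ residual matrix of the regression of $f_V$ on $f_L$, and let $\Delta_{ij}=f_V(x_i)-f_V(x_j)$. Let $Q^{\rm sdp}$ be any solution of
\begin{equation}\label{eq:sdp}
\min\ \Tr Q\quad\text{over doubly stochastic $Q$ with}\quad\frac1B\sum_{i,j}Q_{ij}\Delta_{ij}\Delta_{ij}^\top\preceq\frac{48C_0t}{\gamma}\Lambda .
\end{equation}
This semidefinite program has size polynomial in $B$ and $d$, and $Q=I$ is always feasible.

\subsection{Results}
\begin{theorem}\label{thm:sdp}
For any encoders, any $t\ge1$, any task $y$ and any linear probe $g=Wf_V$,
\[
\Enn(Q^{\rm sdp},y)\le3\|Y-g\|^2+\frac{72C_0t}{\gamma}\gA(g)+\frac{2C_0N_t+4d}{B}.
\]
For optimal encoders, $\Enn(Q^{\rm sdp},y)\lesssim t\,\delta(y)+N_t/B$, so this rule also attains the minimax rate.
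\end{theorem}

Next we consider the student. Let $Q$ be a symmetric doubly stochastic rule, such as $Q_f$ or the symmetrization of $Q^{\rm sdp}$. Let $\gP_N$ be the law of $(x_i,x_j)$, except that an anchor without a partner is paired with an independent draw from the law of such anchors. Let $\gP_A$ be any symmetric distribution of augmentation pairs on $\gX_V$ with marginals $\gP_V$, and put $\alpha_A(y)=\Pr_{\gP_A}[y(x)\ne y(x')]$. As in AddNewPositive, we weight the two sources equally. The student $h:\gX_V\to\R^{k'}$ minimizes
\[
-2\,\E_{(\gP_A+\gP_N)/2}\,h(x)^\top h(x')+\E_{\gP_V\times\gP_V}\big(h(x)^\top h(x')\big)^2 .
\]

\begin{theorem}\label{thm:student}
If $k'\ge4B$, the linear probing error of $h$ on every task is at most $4\alpha_A(y)+4\Enn(Q,y)$. With an optimal teacher and $Q=Q_f$ for $t=\ell$, it is $O(\alpha_A(y)+\delta(y)\log k+k/B)$.
\end{theorem}

The usual bound for self-supervised learning divides $\alpha_A$ by a spectral gap of the augmentation graph. That gap is absent here. The augmentation graph may have arbitrarily many components, because the resampled pairs supply the connectivity.

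\section{Conclusion}
In this paper, we determined how reliable the neighbors of multi-modal contrastive representations can be under the conditions used for linear probing. Standard representations can suffer from the curse of dimensionality. A label-free linear calibration with balanced assignment removes it, at a cost that is logarithmic in the dimension and optimal for every batch size. This gives a guarantee for a modified form of CLIP-guided resampling. We leave open whether balancing can be omitted, and how the modification performs in experiments.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:quant}}
For $u$ in a Euclidean space, define the Gaussian feature
\[
\Psi(u)=e^{-|u|^2/2}\bigoplus_{n\ge0}\frac{u^{\otimes n}}{\sqrt{n!}},\qquad\text{so that}\quad\langle\Psi(u),\Psi(u')\rangle=e^{-|u-u'|^2/2}.
\]
These are unit vectors, and $|\Psi(u)-\Psi(u')|\le|u-u'|$. Let $H$ be their closed span. Since the inner products are translation invariant, $\Psi(u)\mapsto\Psi(u-z)$ extends to a unitary map of $H$ for each $z$.

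We use finitely many copies of the Euclidean space, called \emph{sheets}, and one orthogonal copy of $H$ for each sheet. Write $\Psi_\rho(u)$ for the feature of the point $u$ on sheet $\rho$. The following lemma shows that a low-dimensional subspace can approximate these features only on a small region.

\begin{lemma}\label{lem:cover}
Let $\gW$ be a subspace of dimension at most $k$, and let $t\ge1$. The set $\Omega$ of points $(\rho,u)$ with $\dist(\Psi_\rho(u),\gW)\le1/4$ can be covered by at most $N_t$ balls of radius $\sqrt{48t}$, each lying in one sheet.
\end{lemma}

\begin{proof}
\emph{A counting bound.} Let $P$ be an orthogonal projection of rank at most $k$. Suppose that $v_1,\dots,v_n$ satisfy
\begin{equation}\label{eq:count}
|v_i|\le1,\qquad|Pv_i|^2\ge3/4,\qquad\langle v_i,v_j\rangle^2\le1/(4k)\quad(i\ne j).
\end{equation}
By Cauchy--Schwarz for the Hilbert--Schmidt inner product,
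\[
\frac{3n}4\le\Tr\Big(P\sum_iv_iv_i^\top\Big)\le\sqrt{k\Big(n+\frac{n^2}{4k}\Big)},\qquad\text{and so}\quad n\le\frac{16k}5 .
\]

\emph{A coarse cover.} Consider subsets of $\Omega$ in which points on the same sheet are more than $\sqrt\ell$ apart. Their features satisfy Eq.~\ref{eq:count}. A maximal such subset gives a cover of $\Omega$ by at most $4k$ balls of radius $\sqrt\ell$.

Put $q=\lceil2t\rceil\le3t$ and $s=\ell/q$. If $s\le16$, then $\ell\le48t$ and we are done. So assume $s>16$, which implies $t<\ell$, and put $\varepsilon=e^{-s/2}$. Then $\varepsilon^{2q}=1/(4k)$ and $\varepsilon^2<1/2$.

\emph{Refining a ball.} We claim that the part of $\Omega$ in a ball of squared radius $D^2>16q$ can be covered by at most $8k$ balls of squared radius $(1-\varepsilon^2)D^2$.

Project $\gW$ onto the copy of $H$ belonging to this ball, and translate the center to the origin. This does not increase the dimension of $\gW$ or its distance to the features of the ball. Call a point $u$ of $\Omega$ in the ball \emph{outer} if $|u|^2>D^2/2$. One ball covers all the other points.

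Let $T$ be the projection onto tensor degrees at least $q$, and put $v(u)=T\Psi(u)$. An outer point has $\lambda=|u|^2>8q\ge8$, so Chebyshev's inequality gives
\[
|v(u)|^2=\Pr[\operatorname{Poisson}(\lambda)\ge q]\ge1-\frac{\lambda}{(\lambda-q)^2}\ge\frac56 .
\]
Also $\dist(v(u),T\gW)\le1/4$. The projection of $v(u)$ on $T\gW$ therefore has squared norm at least $5/6-1/16>3/4$. If two outer points satisfy $|\langle u,u'\rangle|\le\varepsilon|u||u'|$, then
\[
|\langle v(u),v(u')\rangle|\le e^{-(|u|^2+|u'|^2)/2}\sum_{n\ge q}\frac{(\varepsilon|u||u'|)^n}{n!}\le\varepsilon^q .
\]
By the counting bound, a maximal family $u_1,\dots,u_n$ of outer points that pairwise satisfy this angle condition has $n\le16k/5$. By maximality, every outer point $u$ has $\langle u,w\rangle\ge\varepsilon|u|$ for one of the $2n$ unit vectors $w=\pm u_i/|u_i|$. For this $w$,
\[
|u-\varepsilon Dw|^2\le|u|^2-2\varepsilon^2D|u|+\varepsilon^2D^2\le(1-\varepsilon^2)D^2,
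\]
where the last step uses convexity in $|u|\in[0,D]$. We have used $2n+1\le8k$ balls, which proves the claim.

\emph{Iteration.} Starting from squared radius $\ell=sq$, at most $J=\lceil e^s\log(s/16)\rceil$ rounds bring the squared radius down to at most $16q\le48t$. The number of balls is at most $(8k)^{J+1}$, and $J+1\le e^{2s}\le e^{\ell/t}=(4k)^{1/t}$.
\end{proof}

We now prove the theorem.

\begin{proof}
\emph{Step 1: local radii.} Following \citet{mettu}, define
\[
r(x)=\min\big\{\rho>0:\ \rho^2\,\gP_V\{x':|a(x')-a(x)|\le\rho\}\ge p\big\}.
\]
The minimum exists by monotonicity and right continuity. Inclusion of balls gives $|r(x)-r(x')|\le|a(x)-a(x')|$. Taking limits from below gives
\begin{equation}\label{eq:small}
\gP_V\{x':|a(x')-a(x)|<\rho\}\le p/\rho^2\qquad\text{for }0<\rho\le r(x).
\end{equation}

Process the images in nondecreasing order of $r$, and select $x$ unless a previously selected $z$ has $|a(x)-a(z)|\le2r(x)$. Let $Z$ be the image of the selected points under $a$. Every $x$ has a selected point $z(x)$ with $r(z(x))\le r(x)$ and $|a(x)-a(z(x))|\le2r(x)$. Distinct selected points satisfy $|a(z)-a(z')|>2\max\{r(z),r(z')\}$, so the sets $S_z=\{x:|a(x)-a(z)|\le r(z)\}$ are disjoint.

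On $S_z$ we have $r(x)\ge r(z)/2$. Otherwise $z(x)\ne z$ and $|a(z)-a(z(x))|<2r(z)$, a contradiction. Hence $p|Z|\le\sum_zr(z)^2\gP_V(S_z)\le4\E r^2$, and
\begin{equation}\label{eq:facility}
p|Z|+\E\min_{z\in Z}|a(x)-z|^2\le8\,\E r^2 .
\end{equation}

\emph{Step 2: one embedding for all scales.} Consider the grids $\Gamma_c=\{c4^j:j\in\mathbb Z\}$ for $c\in\{1,2\}$. Every $r>0$ is at distance at least $r/3$ from one of them. Indeed, doubling swaps the grids, so it suffices to use $\Gamma_2$ on $[1,3/2]$ and $\Gamma_1$ on $[3/2,2]$. We can therefore fix a grid $\Gamma$ for which $\chi(x)=\dist(r(x),\Gamma)$ satisfies
\begin{equation}\label{eq:grid}
\E r^2\le18\,\E\chi^2 .
\end{equation}
Let $\rho(x)$ be the largest grid point not exceeding $r(x)$. Then $\chi(x)\le\frac32\rho(x)$. Using the values of $\rho$ as sheets, define
\[
u(x)=14\sqrt t\,\frac{a(x)}{\rho(x)},\qquad\Phi(x)=\Psi_{\rho(x)}(u(x)),\qquad F(x)=\chi(x)\Phi(x).
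\]
If $\rho(x)=\rho(x')$, then
\[
|F(x)-F(x')|^2=(\chi(x)-\chi(x'))^2+\chi(x)\chi(x')|\Phi(x)-\Phi(x')|^2\le(1+441t)|a(x)-a(x')|^2 .
\]
Otherwise a grid point lies between $r(x)$ and $r(x')$, and
\[
|F(x)-F(x')|\le\chi(x)+\chi(x')\le|r(x)-r(x')|\le|a(x)-a(x')| .
\]
Thus $\gD(F)\le442t\,\gD(a)$. The values of $\Pi F$ lie in a subspace $\gW$ of dimension at most $k$, so Eq.~\ref{eq:poincare} yields
\begin{equation}\label{eq:far}
\E\big[\chi^2\dist(\Phi,\gW)^2\big]\le\|F-\Pi F\|^2\le442t\,\gD(a)/\gamma .
\end{equation}

\emph{Step 3: counting.} By Eq.~\ref{eq:far}, the images with $\dist(\Phi(x),\gW)>1/4$ contribute at most $16\cdot442\,t\,\gD(a)/\gamma$ to $\E\chi^2$. For the other images, the points $(\rho(x),u(x))$ lie in the balls of Lemma~\ref{lem:cover}. Each ball has diameter less than $14\sqrt t$, so two images in the same ball have the same $\rho$ and satisfy $|a(x)-a(x')|<\rho$. By Eq.~\ref{eq:small}, each ball contributes at most $\frac94\rho^2\cdot p/\rho^2$. Therefore
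\[
\E\chi^2\le\tfrac94pN_t+7072\,t\,\gD(a)/\gamma .
\]
With Eqs.~\ref{eq:facility} and \ref{eq:grid}, this proves the theorem for $C_0=2^{20}\ge144\cdot7072$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:code}}
\begin{proof}
Fix an embedding $a$. If $\gD(a)>0$, apply Theorem~\ref{thm:quant} with $p=t\gD(a)/(\gamma N_t)$ and group the images by nearest center. This gives a partition $\gC$ with at most $2C_0N_t$ cells such that
\[
\big\|a-\E[a\mid\gC]\big\|^2-2C_0t\,\gD(a)/\gamma\le0 .
\]
If $\gD(a)=0$, the same follows by letting $p\to0$, since there are finitely many partitions.

For fixed $\gC$, the left side is linear in the Gram matrix of $a$. Apply the minimax theorem to positive semidefinite matrices of trace one and to distributions over partitions with at most $2C_0N_t$ cells. It gives one distribution under which the expected left side is nonpositive for every such matrix. Homogeneity extends this to every $a$.
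\end{proof}

\subsection{Proof of Theorem \ref{thm:fail}}
\begin{proof}
Let $n=k-1$ and $\theta=1/(2n)$, and let the image be uniform on $\{\pm1\}^n$. A caption lists a set of coordinates together with their values. It lists all coordinates with probability $1-\theta$, only the first with probability $\theta(1-\eta)$, and all but a uniformly random one with probability $\theta\eta$. The label is the first coordinate, with label $+1$ for captions that omit it.

The Walsh functions $\prod_{b\in S}x^{(b)}$ are singular functions, and $1-\sigma_S^2$ is the probability that the caption omits part of $S$:
\[
1-\sigma_S^2=\theta\big((1-\eta)\mathbf 1[S\not\subseteq\{1\}]+\eta|S|/n\big).
\]
The $k$ largest singular values are exactly those with $|S|\le1$. Thus the label is linear in $f^\beta$. Also $\gamma\ge\theta/2$ and $\alpha(y)=\theta\eta/(2n)$, so $\delta(y)\le\eta$.

The norm of $f^\beta$ is constant, so cosine and Euclidean neighbors agree. The squared distance is four times a weighted Hamming distance with weights in $[1-\theta,1]$. Since $n\theta<1$, the rule selects the nearest neighbor in Hamming distance whenever that neighbor is unique.

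The Hamming distances from the anchor to the other $B-1$ images are independent copies of $D\sim\operatorname{Bin}(n,1/2)$. Let $D_*$ be their minimum, and let $U$ be the event that it is attained only once. The sub-Gaussian maximal inequality gives $\E D_*\ge n(1/2-\xi)$ with $\xi=\sqrt{\log B/(2n)}\le\sqrt{\log B/k}$. For $1\le j\le n$,
\begin{align*}
\Pr[D_*=j]&\le(B-1)\Pr[D=j]\Pr[D\ge j]^{B-2},\\
\Pr[D_*=j-1,\,U]&=(B-1)\Pr[D=j-1]\Pr[D\ge j]^{B-2}.
\end{align*}
Since $\Pr[D=j-1]/\Pr[D=j]=j/(n+1-j)$ and $z/(1-z)\ge4z-1$ on $[0,1)$, we obtain
\[
\Pr[U]\ge\E\frac{D_*}{n+1-D_*}\ge\frac{4\,\E D_*}{n+1}-1\ge1-\frac2k-4\xi .
\]
By symmetry of the coordinates, the probability that $U$ holds and the neighbor differs in the first coordinate is $\E[\mathbf 1_UD_*/n]$. This is at least $\E D_*/n-\Pr[U^c]\ge1/2-5\xi-2/k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
Put $h=\log(1+\delta B)/\ell$ and $w=\log(2+h)$, so that $\tau=1+\ell/w$.

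\emph{Upper bound.} By Theorem~\ref{thm:cal}, $\gR\lesssim t\delta+N_t/B$ for all $t\ge1$. If $h\le8$, take $t=\ell\le\tau\log10$, for which $N_t=4k$. If $h>8$, take $t=\max\{1,\ell/\log(h/2)\}<\ell$. Then $t\le2\tau$, because $(h/2)^2\ge2+h$. Moreover,
\[
\log N_t=e^{\ell/t}\log(8k)\le(h/2)\cdot2\ell=\log(1+\delta B),
\]
so $N_t/B\le\delta+1/B$. In both cases $\gR\lesssim\tau\delta+k/B$, and always $\gR\le1$.

\emph{Lower bound from rare concepts.} Let $\gX_V=\gX_L=[k]$ and $x_l=x_v$. Give mass $p=1/\max\{B,k\}$ to each of the first $k-1$ images, and the remaining mass to the last. Then $\gamma=1$, and every labeling of $[k]$ gives a task with $\alpha(y)=0$.

The anchor occurs only once in the batch with probability at least $(k-1)p(1-p)^{B-1}\ge(k-1)p/e$. On this event, under a uniformly random binary labeling, any rule errs with probability at least $1/2$. Hence $\gR\ge\min\{1,k/B\}/(4e)$.

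\emph{Lower bound from independent attributes.} Let $\delta>0$, and put
\[
v=\frac{\ell}{100w},\qquad s=1+\lfloor v\rfloor,\qquad n=\lceil8(2+h)\ell\rceil,\qquad p=\min\{1,2s\delta\}.
\]
Then $\tau/101\le s\le1+\ell\le n\le9e^w\ell$.

With probability $p$, the image is uniform on $\{\pm1\}^n$, and its caption is the image with one uniformly random coordinate erased. Otherwise the image and the caption are both a special symbol $*$. Task $y_b$ returns coordinate $b$. It returns $+1$ on $*$ and on captions in which coordinate $b$ is erased. Thus $\alpha(y_b)=p/(2n)$.

The values of $1-\sigma_i^2$ are $|S|/n$ for the Walsh functions on the cube, and $0$ for the indicator of $*$ when $p<1$. So at most $1+\sum_{j\le v}\binom nj$ of them are smaller than $s/n$. This number is at most $k$. Indeed, it equals $2$ if $v<1$. If $v\ge1$, then $\ell\ge100\log2$, and using $w\ge\log2$ we get
\[
\sum_{j\le v}\binom nj\le\Big(\frac{en}v\Big)^v\le(900e\,we^w)^v\le e^{14wv}=(4k)^{0.14}\le k-1 .
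\]
Therefore $\gamma\ge s/n$, and $\delta(y_b)\le p/(2s)\le\delta$ for every $b$.

For the purpose of labels, identify $*$ with the all-ones vector. Condition on the anchor lying in the cube. By Hoeffding's inequality and a union bound, the probability that the all-ones vector or another cube image of the batch is within Hamming distance $n/4$ of the anchor is at most
\[
(1+pB)e^{-n/8}\le2s\,e^{h\ell}e^{-(2+h)\ell}\le2e^{-\ell}\le1/2 .
\]
Outside this event, every choice of partner is wrong on at least a quarter of the tasks. So for every rule, the average of $\Enn(Q,y_b)$ over $b$ is at least $p/8$. This gives $\gR\ge\frac18\min\{1,2\tau\delta/101\}$. The larger of the two lower bounds has the claimed order.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sdp}}
We need to control an empirical covariance with no assumption on higher moments. The next lemma uses Gaussian smoothing and the Donsker--Varadhan inequality, in the manner of \citet{oliveira}.

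\begin{lemma}\label{lem:trim}
Let $S_1,\dots,S_B$ be i.i.d.\ positive semidefinite $d\times d$ matrices with $\E S_i\preceq\Sigma$. There are weights $w_i\in[0,1]$, depending on the sample, with $\sum_iw_iS_i\preceq6B\Sigma$ and $\E\sum_i(1-w_i)\le4d$.
\end{lemma}

\begin{proof}
Each $S_i$ vanishes on the kernel of $\Sigma$ almost surely, so we may restrict to the range and assume $\Sigma=I$. The choice $w=0$ satisfies the matrix constraint strictly. By duality, the least feasible value of $\sum_i(1-w_i)$ is
\[
V=\sup_{M\succeq0}\Big(\sum_i\min\{1,\Tr MS_i\}-6B\Tr M\Big).
\]
Put $\xi_i(z)=1-e^{-z^\top S_iz/2}\in[0,1]$. Then $\E e^{\xi_i(z)}\le1+(e-1)|z|^2/2\le e^{|z|^2}$. Hence
\[
U=\E_{z\sim N(0,I/B)}\exp\Big(\sum_i\xi_i(z)-B|z|^2\Big)
\]
has expectation at most $1$ over the sample, and so $\E\log U\le0$.

Fix $M\succeq0$ and put $M'=M+I/B$. The relative entropy of $N(0,M')$ with respect to $N(0,I/B)$ is at most $B\Tr M/2$. The Donsker--Varadhan inequality gives
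\[
\sum_i\E_{z\sim N(0,M')}\xi_i(z)\le\tfrac32B\Tr M+d+\log U .
\]
On the other hand,
\[
\E_{z\sim N(0,M')}\xi_i(z)=1-\det(I+M'S_i)^{-1/2}\ge1-(1+\Tr MS_i)^{-1/2}\ge\tfrac14\min\{1,\Tr MS_i\}.
\]
Thus $V\le4d+4\log U$, and $\E V\le4d$.
\end{proof}

We now prove the theorem.

\begin{proof}
Let $\gC$ be the random partition of Corollary~\ref{cor:code}. Put $v_\gC=f_V-\E[f_V\mid\gC]$ and $S(x)=\E_\gC\,v_\gC(x)v_\gC(x)^\top$. Applying the corollary to linear functions of $f_V$ and using $\gD\le\gA$, we get $\E S(x)\preceq(2C_0t/\gamma)\Lambda$. Let $w_i$ be the weights of Lemma~\ref{lem:trim} for $S_i=S(x_i)$.

Draw $\gC$, and independently keep each index $i$ with probability $w_i$. In a cell with $n\ge2$ kept indices, set $Q_{ij}=1/(n-1)$ for distinct kept $i,j$. Set $Q_{ii}=1$ for every remaining index. Within a cell, $\Delta_{ij}=v_\gC(x_i)-v_\gC(x_j)$, so
\[
\sum_{i,j}Q_{ij}\Delta_{ij}\Delta_{ij}^\top\preceq4\sum_{i\text{ kept}}v_\gC(x_i)v_\gC(x_i)^\top .
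\]
Let $\bar Q$ be the average of $Q$ over the partition and the kept set. It is doubly stochastic, and
\[
\sum_{i,j}\bar Q_{ij}\Delta_{ij}\Delta_{ij}^\top\preceq4\sum_iw_iS_i\preceq\frac{48C_0tB}{\gamma}\Lambda,\qquad\Tr\bar Q\le2C_0N_t+\sum_i(1-w_i).
\]
So $\bar Q$ is feasible in Eq.~\ref{eq:sdp}, and $Q^{\rm sdp}$ has $\Pr[j=i]\le(2C_0N_t+4d)/B$. The constraint in Eq.~\ref{eq:sdp} gives $\E|g(x_i)-g(x_j)|^2\le48C_0t\,\gA(g)/\gamma$. Eq.~\ref{eq:transfer} holds for every doubly stochastic rule and yields the stated bound. For optimal encoders, take $g=\Pi Y$ as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:student}}
\begin{proof}
Put $K(x,x')=\Pr[j\ne i,\,x_i=x,\,x_j=x']$ and $u(x)=\Pr[j=i,\,x_i=x]$. Then $\gP_N=K+uu^\top/\sum_xu(x)$, where the second term is omitted if $u=0$. This distribution is symmetric and has marginals $\gP_V$. Its labeling error is at most $\Enn(Q,y)$.

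Normalize each matrix by dividing its $(x,x')$ entry by $\sqrt{\gP_V(x)\gP_V(x')}$. Since $Q_{ij}\le1$, we have $K(x,x')\le B\,\gP_V(x)\gP_V(x')$. The normalized $K$ therefore has squared Frobenius norm at most $B\sum_{x,x'}K(x,x')\le B$, so fewer than $4B$ of its eigenvalues exceed $1/2$. After adding the rank-one term, at most $4B$ do. The normalized $\gP_A$ has eigenvalues at most $1$. Hence the normalized mixture $(\gP_A+\gP_N)/2$ has at most $4B$ eigenvalues above $3/4$.

Up to a constant, the student's loss is the squared Frobenius distance from this normalized mixture to the Gram matrix of the vectors $\sqrt{\gP_V(x)}\,h(x)$ \citep{haochen}. A minimizer keeps the $k'$ largest eigenvalues, omitting any that are not positive. Its coordinates thus span every eigenfunction with eigenvalue above $3/4$. Let $g$ be the projection of $Y$ onto these eigenfunctions. As in Eqs.~\ref{eq:poincare} and \ref{eq:label},
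\[
\|Y-g\|^2\le4\Pr_{(\gP_A+\gP_N)/2}[y(x)\ne y(x')]\le2\alpha_A(y)+2\Enn(Q,y).
\]
The classifier $\arg\max g$ errs only where $|Y-g|^2\ge1/2$, which gives the first claim. The second follows from Eq.~\ref{eq:main}.
\end{proof}

\end{document}
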